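# On the Price of Locality for the Linear Regions of Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional neural network (CNN) is a fully-connected network in which almost all connections are deleted and the remaining weights are tied. We determine what this costs in the maximal number of linear regions, for wide ReLU networks of any depth. Take $N$ inputs on a large $D$-dimensional grid, $L$ layers of stride one, and a filter window that covers $F$ input coordinates. The CNN has $e^{-\varepsilon NL}$ times as many regions as the fully-connected network with the same neurons. We show that $\varepsilon$ is $\Theta(F^{-2})$ for sequences, $\exp(-\Theta(F^{2/3}))$ for images, and $\exp(-\Theta(F))$ for $D\ge3$. The number of channels needed depends only on $F$ and $D$. For sufficiently wide networks on $n\times n$ images, the ratio of the two counts passes from $0$ to $1$ at a filter side of order $(\log n)^{3/4}$. The proofs bound the number of regions from both sides by matching problems for random points.

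## 1. Introduction

Successful CNNs use very small filters. VGGNet (Simonyan & Zisserman, 2015) and ResNet (He et al., 2016) rely on filters of size $3\times3$. Such a layer keeps a tiny fraction of the connections of a fully-connected layer with the same neurons, and it ties the weights that remain. How much expressivity is given up?

For ReLU networks, a standard measure of expressivity is the maximal number of linear regions. Pascanu et al. (2013), Montúfar et al. (2014) and Telgarsky (2015) showed, by folding the input space, that it grows exponentially with depth. With $N$ inputs and layers of $M_1,\dots,M_L$ neurons, it is at most the *product bound*
$$\prod_{l=1}^L\sum_{j=0}^N\binom{M_l}{j}\tag{1}$$
(Raghu et al., 2017; Montúfar, 2017). Serra et al. (2018) and Hinz & van de Geer (2019) refined (1) by following the dimension of the image of each region. Related bounds are known for maxout networks (Montúfar et al., 2022), general piecewise linear networks (Goujon et al., 2024) and Kolmogorov–Arnold networks (Su & Liu, 2026).

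The closest earlier work is that of Xiong et al. (2020) on CNNs, later extended to other activations (Xiong et al., 2024). For one layer, they count regions by a sum over integer vectors that obey Hall-type inequalities. For several layers, their lower and upper bounds have different degrees in the number of channels, and they ask for tighter ones. Their upper bound treats every layer after the first as fully-connected. It therefore leaves open whether a convolutional layer deep in a network is any weaker than a fully-connected one.

**Our Contributions.** We show that it is weaker, and we determine by how much.

- We bound the number of regions of a deep CNN from both sides by matching probabilities for random points (Theorems 1 and 2). The lower bound uses shared weights. The upper bound couples consecutive layers, and can be smaller than (1) by a factor exponential in $NL$.
- We determine the loss per layer, up to constants, uniformly in the input size and the depth (Theorem 3). It follows different laws in one, two and higher dimensions.
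- We find the order of the filter side at which the loss disappears (Theorem 4). On a grid of side $n$ it is $\sqrt n$ for $D=1$, $(\log n)^{3/4}$ for $D=2$, and $(\log n)^{1/D}$ for $D\ge3$.
- We deduce that depth, skip connections and untied weights do not remove the loss caused by small filters, while downsampling and dilation reduce it.

Section 2 fixes the notation. Section 3 gives the general bounds, Section 4 the main theorems, and Section 5 their consequences. Section 6 lists open questions. Complete proofs are in the Supplementary Material.

## 2. Preliminary

Fix the spatial dimension $D\ge1$. The letters $c,C$ denote positive constants that depend only on $D$ and may change from line to line. We write $[k]=\{1,\dots,k\}$.

Layer $l$ of a CNN $\mathcal N$, for $0\le l\le L$, has a finite set $P_l\subset\mathbb Z^D$ of positions and $d_l$ channels. Layer $0$ is the input. Each layer $l\ge1$ has a stride $s_l$ and a finite filter support $A_l\subset\mathbb Z^D$, and computes
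$$Z^l_{q,\kappa}=\sum_{a\in A_l}\sum_{i=1}^{d_{l-1}}W^{l,\kappa}_{a,i}X^{l-1}_{s_lq+a,\,i}+B^{l,\kappa},\qquad X^l_{q,\kappa}=\max(Z^l_{q,\kappa},0).\tag{2}$$
Entries outside $P_{l-1}$ are read as zero. This covers networks with or without zero-padding. The output is a linear combination of the entries of $X^L$.

The *window* of $q\in P_l$ is $S_q=(s_lq+A_l)\cap P_{l-1}$. For $J\subseteq P_l$ let $S_J=\bigcup_{q\in J}S_q$. Put
$$N=d_0|P_0|,\qquad M_l=d_l|P_l|,\qquad U=\prod_{l=1}^L\frac{M_l^N}{N!}.$$

**Definition 1 (Linear Regions).** As in Xiong et al. (2020), a linear region is a nonempty set obtained by prescribing a strict sign for every pre-activation. Let $R_{\mathcal N}$ be the maximal number of linear regions over all parameters. Let $Q_{\mathcal N}\le R_{\mathcal N}$ be the maximal number of distinct affine functions that the output computes on them. Let $R_{\rm FC}$ be the maximal number of linear regions of the fully-connected network with $N$ inputs and widths $M_1,\dots,M_L$.

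Linear regions are open and convex. If all $M_l>N$, then (1) gives
$$R_{\mathcal N}\le R_{\rm FC}\le U\prod_{l=1}^L(1-N/M_l)^{-1}.\tag{3}$$

**Definition 2 (Matching Probability).** A *configuration* in layer $l$ is a vector $t\in\mathbb N^{P_l}$, viewed as $t_q$ particles at each position $q$. Write $t(J)=\sum_{q\in J}t_q$ and $|t|=t(P_l)$. For $t'$ in layer $l-1$, write $t'\to t$ if some bijection between the particles pairs each particle of $t$ at $q$ with a particle of $t'$ in $S_q$.

Let $T^0$ have $d_0$ particles at each position. Let $T^1,\dots,T^L$ be independent, where $T^l$ consists of $N$ independent uniform points of $P_l$. Define
$$\pi_{\mathcal N}=\mathbb P(T^0\to T^1\to\dots\to T^L).$$

By Hall's theorem, $t'\to t$ if and only if $|t|=|t'|$ and $t(J)\le t'(S_J)$ for all $J\subseteq P_l$. Note that $\pi_{\mathcal N}$ does not depend on $d_1,\dots,d_L$.

## 3. Bounds for the Number of Linear Regions by Random Matchings

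### 3.1. The Lower Bound

**Theorem 1.** If $d_l\ge(N+4)^2$ for $1\le l\le L$, then
$$R_{\mathcal N}\ge Q_{\mathcal N}\ge\pi_{\mathcal N}\,U\prod_{l=1}^L\Big(1-\frac{N+4}{\sqrt{d_l}}\Big)^N.$$

*Outline of the Proof.* We group the filters of a layer into about $\sqrt{d_l}$ families. At each position, a family folds a thin slab of its input space and outputs zero elsewhere. Where $N$ slabs cross, many cells are mapped onto one $N$-dimensional coordinate cube. The next layer can fold that cube again whenever the two sets of positions can be matched. The folding idea is due to Montúfar et al. (2014), and families of parallel hyperplanes are also used by Goujon et al. (2024).

**Remark 1.** With shared weights, Hall's condition does not imply linear independence. Apply two $2\times2$ filters $W^1,W^2$ to a $3\times3\times1$ input. The eight neurons can be matched to distinct pixels, but $\sum_q(W^2_qZ_{q,1}-W^1_qZ_{q,2})$ is constant. So the value $2^8$ given by Theorem 2 of Xiong et al. (2020) is only an upper bound here. We do not use that theorem, and we avoid such relations by crossing slabs from distinct families.

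### 3.2. The Upper Bound

**Theorem 2.** For each $l\ge1$, fix any rule that assigns a set $J_l(t)\subseteq P_l$ to each configuration $t$ in layer $l$. Put $t^0=T^0$. Let $\mathcal K$ be the set of sequences $(t^1,\dots,t^L)$ such that, for every $l$, we have $|t^l|\le N$ and
$$t^l(J)+t^{l-1}(P_{l-1}\setminus S_J)\le N,\qquad\text{where }J=J_l(t^l).\tag{4}$$
Then
$$R_{\mathcal N}\le\sum_{(t^1,\dots,t^L)\in\mathcal K}\ \prod_{l=1}^L\prod_{q\in P_l}\binom{d_l}{t^l_q}.$$
This remains true if the weights and biases are untied, and if each layer $l$ also receives arbitrary connections from layers $0,\dots,l-2$.

*Outline of the Proof.* We count the regions in which a given set of neurons has a common zero. The neurons at positions in $J$ do not bend across hyperplanes that belong to positions outside $S_J$. Their zero set therefore leaves only $N-t^l(J)$ dimensions for those hyperplanes to cut.

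Theorem 1 imposes all of Hall's inequalities. Theorem 2 imposes one in each layer, which we may choose after seeing $t^l$.

### 3.3. Asymptotic Analysis

**Corollary 1.** Let $\min_{l\ge1}d_l\to\infty$ with the rest of the architecture fixed. For any rules $J_l$,
$$\pi_{\mathcal N}-o(1)\le\frac{R_{\mathcal N}}U\le\mathbb P\Big(T^l\big(J_l(T^l)\big)\le T^{l-1}\big(S_{J_l(T^l)}\big)\text{ for all }l\Big)+o(1).$$
In particular, if every position of layers $0,\dots,L-1$ lies in some window, then $R_{\mathcal N}=\Theta\big((d_1\cdots d_L)^N\big)$.

**Example 1.** Take the two-layer architecture in Example 4 of Xiong et al. (2020): four inputs, filters of length two, stride one and no padding. Let both $d_1$ and $d_2$ grow. Their lower and upper bounds have orders $(d_1d_2)^3$ and $(d_1d_2)^4$.

The configurations with $T^0\to t^1$ are $(2,1,1)$, $(1,2,1)$, $(1,1,2)$ and $(2,0,2)$. Their weights $\prod_q1/t_q!$ are $\frac12,\frac12,\frac12,\frac14$. All four match $t^2=(2,2)$. The first two match $(3,1)$, and the middle two match $(1,3)$. None matches $(4,0)$ or $(0,4)$.

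Let $J_1(t)$ be a set violating Hall's condition, if there is one. Let $J_2(t)$ be a position with the most particles. The two sides of Corollary 1 then agree, and
$$R_{\mathcal N}\sim\Big(\frac74\cdot\frac14+2\cdot\frac16\Big)(d_1d_2)^4=\frac{37}{48}(d_1d_2)^4.$$

For large inputs we choose the most overloaded set. Define the *excess* and its mean by
$$e_l(t)=\max_{J\subseteq P_l}\Big(t(J)-N\frac{|S_J|}{|P_{l-1}|}\Big),\qquad\mu_l=\mathbb E\,e_l(T^l).$$

**Corollary 2.** If all $M_l\ge2N$, then
$$R_{\mathcal N}\le4^L\,U\exp\Big(-\sum_{l=1}^L\frac{\mu_l^2}{16N}\Big).$$

## 4. The Price of Locality for Multi-layer CNNs

**Definition 3 (Padded CNNs).** A CNN is *padded* if
$$P_l=\{0,\dots,n_l-1\}^D,\qquad n_{l-1}=s_ln_l,\qquad A_l=\{-r_l,\dots,s_l-1+r_l\}^D,$$
with integers $r_l\ge s_l/2$. The filter side is $f_l=s_l+2r_l$. The *load* of layer $l$ is
$$F_l=d_0\,(f_l\,s_1\cdots s_{l-1})^D.$$

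Examples are $3\times3$ filters with stride one and $4\times4$ filters with stride two. The load is the number of input coordinates under one window when the layers are drawn to the same scale. Unlike the receptive field, it does not grow with depth at stride one. Put
$$\varphi(x)=\begin{cases}x^2,&D=1,\\ \exp(x^{2/3}),&D=2,\\ \exp(x),&D\ge3.\end{cases}$$

Our main result is the following.

**Theorem 3 (Price of Locality).** There are $c,C>0$, depending only on $D$, with the following property. Let $\mathcal N$ be a padded CNN of any input size and any depth, and let $F=\max_lF_l$. Suppose that $d\le d_l\le d^2$ for $1\le l\le L$, where $d\ge\varphi(CF)^C$. Then
$$\sum_{l=1}^L\Big(\frac N{\varphi(CF_l)}-3\Big)\ \le\ \log\frac{R_{\rm FC}}{R_{\mathcal N}}\ \le\ \sum_{l=1}^L\Big(\frac{CN}{\varphi(cF_l)}+2\Big).$$

Suppose that all strides are one and all filters have side $f$, so that $F=d_0f^D$. After enlarging $C$, Theorem 3 says that for $N\ge\varphi(CF)$,
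$$R_{\mathcal N}=e^{-\varepsilon NL}R_{\rm FC}\qquad\text{with}\qquad\frac1{\varphi(CF)}\le\varepsilon\le\frac C{\varphi(cF)}.\tag{5}$$
The count $U$ has degree $NL$ in the widths. So convolution costs as much as shrinking each layer by the factor $e^{-\varepsilon}$.

**Theorem 4 (Critical Filter Size).** Fix $D$ and $L$. Consider padded CNNs with $N\to\infty$ and $\min_{l\ge1}d_l/N^4\to\infty$. Let $F_{\min}=\min_lF_l$.

(i) If $D=1$, then $R_{\mathcal N}/R_{\rm FC}$ tends to $1$ when $F_{\min}/\sqrt N\to\infty$, and to $0$ when $F_{\min}/\sqrt N\to0$.

(ii) If $D=2$, the ratio tends to $1$ when $F_{\min}\ge C(\log N)^{3/2}$, and to $0$ when $F_{\min}\le c(\log N)^{3/2}$.

(iii) If $D\ge3$, the ratio tends to $1$ when $F_{\min}\ge C\log N$, and to $0$ when $F_{\min}\le c\log N$.

*Table 1. Stride one, grid side $n$, and $d_0$ fixed. The estimates of $\varepsilon$ are for large $f$.*

| Input | Loss $\varepsilon$ per coordinate and layer | Critical filter side |
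|---|---|---|
| Sequences ($D=1$) | $\Theta(f^{-2})$ | $\sqrt n$ |
| Images ($D=2$) | $\exp(-\Theta(f^{4/3}))$ | $(\log n)^{3/4}$ |
| $D\ge3$ | $\exp(-\Theta(f^D))$ | $(\log n)^{1/D}$ |

*Outline of the Proof of Theorems 3 and 4.* Random points of density one can typically be matched within distance $F^{1/D}$ in a box of volume $\varphi(cF)$, but not in a box of volume $\varphi(CF)$. For $D\ge2$ this rests on work of Shor (1986), Leighton & Shor (1989) and Shor & Yukich (1991), which is the source of the exponent $3/4$. Tiling the grid by boxes of the first size bounds $\pi_{\mathcal N}$ from below. Tiling it by boxes of the second size bounds $\mu_l$ from below. To make the number of channels independent of $N$, we reuse the same filters in many separated blocks.

## 5. Expressivity Comparison of Architectures

### 5.1. CNNs v.s. Fully-connected NNs

A CNN can be written as a fully-connected network with the same neurons. At the same depth this is nearly optimal, although the fully-connected network may use far more weights.

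**Corollary 3.** Let $\mathcal N$ be a padded CNN with stride one, load $F$ and $d\ge\varphi(CF)^C$ channels in each of its $L$ hidden layers. Let $M$ be the number of neurons per layer. Then $\mathcal N$ computes a function for which every ReLU network with $L$ fully-connected hidden layers needs at least
$$\Big(1-\frac C{\varphi(cF)}-\frac{2+\log N}N\Big)LM$$
hidden neurons.

### 5.2. Depth v.s. Downsampling

A stack of small filters has the receptive field of one large filter. One might therefore expect the loss to stop once each neuron sees the whole input. Equation (5) shows that it continues at the same order in every layer. By the last sentence of Theorem 2, the left inequality of Theorem 3 also holds for networks with untied weights and skip connections.

Downsampling has a different effect. If every $j$-th layer has stride two, the loads grow at least geometrically. For sufficiently many channels, Theorem 3 then bounds the total loss by a factor $e^{O(jN)}$, whatever the depth.

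### 5.3. Contiguous v.s. Dilated Filters

For sequences, contiguous filters need about $\sqrt n$ taps to match a fully-connected network. Spreading out the taps reduces this to the optimal order $\log n$.

**Corollary 4.** Let $D=1$ and fix $d_0$ and $L$. Let every layer have positions $\{0,\dots,n-1\}$, stride one and filter support $A$. Suppose that $n=j^3\to\infty$ and $\min_{l\ge1}d_l/n^4\to\infty$. There are supports with $|A|=O(\log n)$ for which $R_{\mathcal N}/R_{\rm FC}\to1$. For all supports with $d_0|A|\le\frac15\log N$, the ratio tends to $0$.

## 6. Conclusion and Future Work

The maximal number of linear regions of a wide CNN is controlled by how well random points in consecutive layers can be matched. This gives the cost of locality and the filter size at which it vanishes. Three questions remain open.

(1) The two sides of Corollary 1 need not agree, and we do not know the exact leading constant in general. We also do not determine the constants inside $\varphi$.

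(2) Theorem 3 needs many channels, although their number does not depend on the input size or the depth. The case of few channels is not settled.

(3) Our results concern the maximum over all parameters. They do not describe random or trained networks, and they do not cover max-pooling.

---

# Supplementary Material

## A. Preliminary on Shattering and Random Matchings

A family of sign vectors *shatters* a set $I$ of coordinates if its restriction to $I$ is all of $\{\pm1\}^I$. Pajor's lemma (Pajor, 1985) states that a family shatters at least as many sets as it has members.

**Lemma 1.** Let $V\subseteq\mathbb R^N$ be convex and nonempty, and consider finitely many affine functions. The number of strict sign vectors they attain on $V$ is at most the number of subfamilies $I$ with $|I|\le\dim V$ that have a common zero in $V$. The empty subfamily is included.

*Proof.* Let $I\neq\emptyset$ be shattered. The image of $V$ in $\mathbb R^I$ is convex and meets every open orthant. It therefore lies in no closed half-space through the origin, so it contains the origin in its interior. Hence $I$ has a common zero in $V$ and $|I|\le\dim V$. Now apply Pajor's lemma. ∎

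All distances below are in the maximum norm. We use three known results on random points.

**Proposition 1.** Take $k$ independent uniform points in $[0,1]^D$.

(a) (Leighton & Shor, 1989; Shor & Yukich, 1991; in this form, García Trillos & Slepčev, 2015, Theorem 1.1.) Let $\gamma=3/4$ if $D=2$, and $\gamma=1/D$ if $D\ge3$. With probability tending to $1$, the uniform measure can be transported to the empirical measure with no mass moving farther than $C_0(\log k)^\gamma k^{-1/D}$. Here $C_0$ depends only on $D$.

(b) (Shor, 1986; see also Rhee & Talagrand, 1988.) Let $D=2$ and take a second independent sample of size $k$. Match as many points of the first sample as possible to distinct points of the second lying to their upper right. For large $k$, the expected number left unmatched is at least $c\sqrt k(\log k)^{3/4}$.

(c) (Massart, 1990.) Let $D=1$. With probability at least $1-2e^{-2u^2/k}$, the number of points in $[0,x]$ differs from $kx$ by at most $u$ for all $x\in[0,1]$.

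We enlarge $C_0$ so that the probability in (a) is at least $1/2$ for every $k\ge2$.

Call a subset of a square a *staircase* if it or its complement is closed under moving up and to the right. Write $\#G$ for the number of sample points in $G$. By the deficiency form of Hall's theorem, the number of unmatched points in (b) equals $\#_1G-\#_2G$ for some upward closed set $G$, where the index names the sample. Moreover,
$$\#_1G-\#_2G=(\#_1G-k\operatorname{vol}G)+(\#_2G^c-k\operatorname{vol}G^c).$$
Hence, for large $k$,
$$\mathbb E\sup_{G\text{ staircase}}(\#G-k\operatorname{vol}G)\ge c\sqrt k(\log k)^{3/4}.\tag{6}$$

We also use the bounded differences inequality (McDiarmid, 1989). Suppose that a function of $N$ independent variables changes by at most $1$ when one variable changes. Then it falls at least $u$ below its mean with probability at most $e^{-2u^2/N}$.

## B. Proof of the Lower Bound

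Put $k_0=d_0$. For $l\ge1$, put $k_l=\lfloor\sqrt{d_l}\rfloor$ and $m_l=k_l-3$, and assume $m_l\ge1$. Let
$$u^l:\mathbb R^{P_{l-1}\times[k_{l-1}]}\to\mathbb R^{P_l\times[k_l]}$$
be an affine convolution as in (2), with $k_l$ filters, stride $s_l$ and support $A_l$.

For $K\subseteq P_l\times[k_l]$, let $E_K$ be the space of vectors supported on $K$, and let $\square_K=(-1,1)^K\subset E_K$. The configuration of $K$ counts its elements at each position. Call $K$ *rainbow* if no two of its elements have the same channel.

Let $K'$ lie in layer $l-1$ and $K$ in layer $l$. Call $(K',K)$ *regular* if both of the following hold.

- The map $y\mapsto(u^l_z(y))_{z\in K}$ is a bijection from $E_{K'}$ to $\mathbb R^K$.
- At the point $y(K',K)$ that this map sends to $0$, we have $u^l_z\ne0$ for all $z\notin K$.

**Lemma 2.** For almost all parameters of $u^l$, the following holds. Every pair $(K',K)$ in which $K$ is rainbow, and whose configurations satisfy $t'\to t$, is regular.

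*Proof.* There are finitely many pairs, so fix one. By Cramer's rule, regularity means that finitely many polynomials in the parameters are nonzero. It is therefore enough to find one regular choice of parameters.

Since $t'\to t$, there is a bijection $g:K\to K'$ such that $g(q,\kappa)$ has its position in $S_q$. For $(q,\kappa)\in K$, give filter $\kappa$ weight $1$ on the connection from $g(q,\kappa)$ to $(q,\kappa)$, and set its other weights to $0$. This is consistent because $K$ is rainbow. The resulting $K\times K'$ matrix is a permutation matrix. So its determinant is a nonzero polynomial in the weights.

Fix $y\in E_{K'}$ whose coordinates on $K'$ are distinct and nonzero. Let $y[q]=(y_{s_lq+a,\,i})_{a,i}$ be the patch seen from $q$. If $(q,\kappa)\in K$ and $q'\ne q$, then $y[q]\ne y[q']$. Indeed, the entry of $y[q]$ that equals $y_{g(q,\kappa)}$ is, in $y[q']$, a different coordinate of $y$ or zero.

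We can thus choose filters $W^\kappa$ such that the determinant is nonzero and $\langle W^\kappa,y[q']-y[q]\rangle\ne0$ for all these $q,q',\kappa$. For $(q,\kappa)\in K$, set the bias of filter $\kappa$ to $-\langle W^\kappa,y[q]\rangle$. Choose the biases of the other filters so that none of their outputs vanishes at $y$. The pair is then regular, with $y(K',K)=y$. ∎

**Lemma 3.** Suppose that, for some $u^1,\dots,u^L$, there are $H$ sequences $(K_0,\dots,K_L)$ with the same $K_0$ whose consecutive pairs are all regular. Then $Q_{\mathcal N}\ge H\prod_{l=1}^Lm_l^{|K_0|}$.

*Proof.* Multiplying all biases of $u^l$ by $\lambda>0$ preserves regularity and multiplies $y(K',K)$ by $\lambda$. So we may assume $y(K',K)\in\square_{K'}$ for every regular pair.

Let $\psi_l:\mathbb R\to\mathbb R$ vanish outside $(0,m_l+2)$, equal $(-1)^i$ at $i=1,\dots,m_l+1$, and be affine between consecutive integers. It is a linear combination of the $k_l$ functions $\max(x-i,0)$ with $0\le i\le m_l+2$. For each $i\in[m_l]$ it maps $(i,i+1)$ affinely onto $(-1,1)$.

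For $\eta>0$, define $\Phi_l=\psi_l(u^l/\eta)$ coordinatewise, and let $\Phi=\Phi_L\circ\dots\circ\Phi_1$. The CNN realizes $\Phi$ as a linear function of $X^L$. Layer $l$ uses the $k_l^2\le d_l$ filters $u^l_{\cdot,\kappa}/\eta-i$. The linear combinations that form $\psi_l$ act within one position and have no constant term, so they can be absorbed into the filters of the next layer. Spare filters get zero weights and bias $1$.

Take $\eta$ small and let $(K',K)$ be regular. The set
$$\{y\in E_{K'}:u^l_z(y)/\eta\in[0,m_l+2]\text{ for all }z\in K\}$$
shrinks to $y(K',K)$ as $\eta\to0$. So it lies in $\square_{K'}$, and on it $|u^l_z|/\eta>m_l+2$ for all $z\notin K$. One value of $\eta$ works for all pairs. For each $\mathbf i\in[m_l]^K$, it follows that $\Phi_l$ maps the cell
$$\{y\in E_{K'}:\mathbf i_z<u^l_z(y)/\eta<\mathbf i_z+1\text{ for all }z\in K\}\subseteq\square_{K'}$$
affinely and bijectively onto $\square_K$. No pre-activation of layer $l$ vanishes on this cell.

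Choose one of the $H$ sequences and an index $\mathbf i$ in each layer. Pull $0\in\square_{K_L}$ back through the chosen cells to a point $x\in\square_{K_0}$. The values of the maps $u^l$ along the trajectory of $x$ determine all the choices. So we obtain $H\prod_lm_l^{|K_0|}$ distinct points.

Each such $x$ lies in a linear region. The affine map that equals $\Phi$ on this region is injective on $E_{K_0}$ and vanishes at $x$. Distinct points therefore have distinct affine maps. A generic linear functional of $\Phi$ keeps these finitely many maps distinct, and we take it as the output. ∎

*Proof of Theorem 1.* Let $K_0$ consist of all inputs, and choose the $u^l$ as in Lemma 2. The number of rainbow sets in layer $l$ with a given configuration $t$ of size $N$ is
$$\frac{k_l!}{(k_l-N)!\prod_qt_q!}=\frac{k_l!}{(k_l-N)!}\cdot\frac{|P_l|^N}{N!}\,\mathbb P(T^l=t).$$
Sum over all chains $T^0\to t^1\to\dots\to t^L$ and apply Lemma 3. This gives
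$$Q_{\mathcal N}\ge\pi_{\mathcal N}\prod_{l=1}^L\frac{k_l!\,m_l^N}{(k_l-N)!}\cdot\frac{|P_l|^N}{N!}.$$
Finally,
$$\frac{k_l!\,m_l^N}{(k_l-N)!}\ge\big((\sqrt{d_l}-N)(\sqrt{d_l}-4)\big)^N\ge\big(d_l-(N+4)\sqrt{d_l}\big)^N.\qquad∎$$

## C. Proofs of the Upper Bounds

*Proof of Theorem 2.* We work with untied parameters and allow the skip connections. A small perturbation preserves every strict sign vector that occurs, so we may assume that the biases are generic in the following sense.

Fix a sign for each neuron before layer $l$, and replace its ReLU by the identity or by zero accordingly. The pre-activations of layer $l$ become affine functions of the input. We assume that any subfamily of them with a common zero has linearly independent gradients. For a subfamily with dependent gradients, a common zero imposes a nontrivial affine equation on its biases. So this assumption excludes only a null set of biases.

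For a set $K$ of neurons of layer $l$, let $\nu_l(K)$ be the number of linear regions of the first $l-1$ layers that contain a common zero of the pre-activations in $K$. For $l=1$ the only such region is $\mathbb R^N$. By genericity, $\nu_l(K)=0$ when $|K|>N$. By Lemma 1, the network has at most $\sum_K\nu_L(K)$ linear regions.

Fix $K$ in layer $l$, with configuration $t$. Let $J=J_l(t)$, and let $K_J$ be the set of its $t(J)$ neurons at positions in $J$.

First let $l=1$. Then $\nu_1(K)\le1$. The gradients of $K_J$ lie in a space of dimension $d_0|S_J|$. So $\nu_1(K)=0$ unless $t(J)\le d_0|S_J|$, which is (4).

Now let $l\ge2$. Call a neuron of layer $l-1$ *inner* if its position is in $S_J$, and *outer* otherwise. We claim that
$$\nu_l(K)\le\sum_{K'}\nu_{l-1}(K'),\tag{7}$$
where $K'$ ranges over the sets in layer $l-1$ with at most $N-t(J)$ outer neurons. This restriction is (4), so iterating (7) proves the theorem.

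To prove (7), fix a linear region $\Gamma$ of the first $l-2$ layers. All pre-activations of layer $l-1$ are affine on $\Gamma$. For a sign vector $\sigma$ of the inner neurons, let $\Gamma_\sigma\subseteq\Gamma$ be the convex set where they have these strict signs. The neurons of $K_J$ receive no input from outer neurons, so they are affine on all of $\Gamma_\sigma$. Their common zero set $V_\sigma\subseteq\Gamma_\sigma$ is therefore convex. By genericity it is empty or has dimension $N-t(J)$.

Consider a linear region of the first $l-1$ layers that lies in $\Gamma_\sigma$ and contains a common zero of $K$. It is determined by the sign vector of the outer neurons, and that vector is attained on $V_\sigma$. Apply Lemma 1 to $V_\sigma$ and sum over $\sigma$. The number of such regions in $\Gamma$ is then at most the number of pairs $(\sigma,I)$, where $I$ is a set of at most $N-t(J)$ outer neurons with a common zero in $\Gamma_\sigma$.

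Now fix $I$. Apply Lemma 1 to the inner neurons, on the convex set of common zeros of $I$ in $\Gamma$. The number of possible $\sigma$ is at most the number of inner sets $I'$ such that $I\cup I'$ has a common zero in $\Gamma$. Summing over $I$ and $\Gamma$, with $K'=I\cup I'$, gives (7). ∎

*Proof of Corollary 1.* The lower bound is Theorem 1. In Theorem 2, the terms with some $|t^l|<N$ contribute $o(U)$. For the other terms, (4) reads $t^l(J)\le t^{l-1}(S_J)$, and
$$\prod_q\binom{d_l}{t^l_q}\le\frac{M_l^N}{N!}\,\mathbb P(T^l=t^l).$$
This gives the upper bound. If every position lies in a window, each particle can be moved from layer to layer, so $\pi_{\mathcal N}>0$. ∎

*Proof of Corollary 2.* Let $i_1,\dots,i_L$ be independent of each other and of the $T^l$, with $\mathbb P(i_l=i)=2^{-i-1}$ for $i\ge0$. Put $i_0=0$. Obtain $\tau^l$ from $T^l$ by deleting its last $\min(i_l,N)$ particles.

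Let $|t|=j=N-i$, and let $p_j(t)$ be the probability that $j$ uniform particles form $t$. Then
$$\prod_q\binom{d_l}{t_q}\le\frac{M_l^j}{j!}\,p_j(t)\le\frac{M_l^N}{N!}\,2^{-i}p_j(t)\le2\,\frac{M_l^N}{N!}\,\mathbb P(\tau^l=t).$$
Let $J_l(t)$ attain the maximum that defines $e_l(t)$. Let $\mathcal E_l$ be the event that $(\tau^{l-1},\tau^l)$ satisfies (4). Theorem 2 gives $R_{\mathcal N}\le2^LU\,\mathbb P(\bigcap_l\mathcal E_l)$.

Put $O=P_{l-1}\setminus S_{J_l(\tau^l)}$. This set is independent of $T^{l-1}$. The event $\mathcal E_l$ says that
$$\tau^{l-1}(O)\le N|O|/|P_{l-1}|-e_l(\tau^l).$$
Moving or deleting one particle changes $e_l$ by at most $1$. So $\mathcal E_l$ implies at least one of
$$i_l\ge\frac{\mu_l}4,\qquad i_{l-1}\ge\frac{\mu_l}4,\qquad e_l(T^l)\le\frac{3\mu_l}4,\qquad T^{l-1}(O)\le\frac{N|O|}{|P_{l-1}|}-\frac{\mu_l}4.$$
Each of these has probability at most $e^{-\mu_l^2/(8N)}$. For the first two, use the tail bound $2^{-\mu_l/4}$ and $0\le\mu_l\le N$. For the last two, use the bounded differences inequality. When $l=1$, note that $T^0(O)=N|O|/|P_0|$ exactly.

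The events $\mathcal E_l$ with odd $l$ are independent, and so are those with even $l$. Therefore
$$\mathbb P\Big(\bigcap_l\mathcal E_l\Big)\le\prod_l\mathbb P(\mathcal E_l)^{1/2}\le\prod_l2e^{-\mu_l^2/(16N)}.\qquad∎$$

## D. Proofs of Results for Padded CNNs

Let $\Omega=[0,N^{1/D})^D$. Identify $P_l$ with the partition of $\Omega$ into $n_l^D$ equal half-open cubes, which we call cells. Their side is $h_l=d_0^{1/D}s_1\cdots s_l\ge1$. Their volume $N/|P_l|$ is an integer, and it is at most $F_l$ for $l\ge1$.

Put $w_l=F_l^{1/D}=f_lh_{l-1}$. The window of a cell is the concentric cube of side $w_l$, intersected with $\Omega$. Since $r_l\ge f_l/4$, it contains every point of $\Omega$ within distance $w_l/4$ of a point of the cell. Also,
$$e_l(t)=\max_J\big(t(J)-\operatorname{vol}S_J\big).$$
We generate $T^l$ from $N$ independent uniform points of $\Omega$. Since $F_l\ge3$, a constant factor in front of $\varphi(CF_l)$ can always be absorbed by enlarging $C$.

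**Lemma 4.** For every padded CNN,
$$-\log\pi_{\mathcal N}\le\sum_{l=1}^L\Big(1+\frac{CN}{\varphi(cF_l)}\Big).$$

*Proof.* Call a configuration $t$ *$\rho$-balanced* if Lebesgue measure on $\Omega$ can be transported, with no mass moving farther than $\rho$, so that each cell $q$ receives mass $t_q$. The configuration $T^0$ is $0$-balanced.

Suppose that $t'$ in layer $l-1$ and $t$ in layer $l$ are both $(w_l/8)$-balanced. The mass that the transport for $t$ sends into $J$ is sent into $S_J$ by the transport for $t'$. Hence $t(J)\le t'(S_J)$ for all $J$, and $t'\to t$.

It is therefore enough that each $T^l$ be $\rho_l$-balanced, where $\rho_l=\min(w_l,w_{l+1})/8$ and $w_{L+1}=\infty$. By independence, the lemma follows from the estimate
$$\mathbb P(T^l\text{ is }\rho\text{-balanced})\ge\exp\big(-1-CN/\varphi(c\rho^D)\big)\qquad\text{for all }\rho>0.\tag{8}$$

The constant configuration is $0$-balanced and has probability at least $N!/N^N\ge e^{-N}$. This proves (8) for bounded $\rho$. So assume that $\rho$ is large. We will transport Lebesgue measure to the $N$ points themselves. Put
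$$v=\lfloor\rho^2/9\rfloor\quad(D=1),\qquad v=\big\lfloor\exp\big((\rho/(3C_0))^{1/\gamma}\big)\big\rfloor\quad(D\ge2).$$
For $D=1$, let $Y(x)=\#[0,x]-x$. If $\sup|Y|\le\rho$, then sending $[i-1,i)$ to the $i$-th point from the left moves no mass farther than $\rho$.

If $N\le v$, Proposition 1(a) or (c) gives probability at least $1/2$. (The case $N=1$ is trivial.)

Let $N>v$. Starting from $\Omega$, repeatedly cut each box of volume $V>v$ across its longest side, into boxes of volumes $\lfloor V/2\rfloor$ and $\lceil V/2\rceil$. The ratio of the longest side to the shortest stays at most $3$. We end with $g\le2N/v$ boxes of integer volumes $v_i\in[v/2,v]$. View the points as a Poisson process of intensity one, conditioned on having $N$ points. The conditioning event has probability at most $1/\sqrt N$.

*Case $D\ge2$.* The Poisson process has exactly $v_i$ points in box $i$ with probability at least $1/(e\sqrt v)$. The sides of the box are at most $3v_i^{1/D}$. Given this count, Proposition 1(a) yields with probability at least $1/2$ a transport inside the box over distance at most $3C_0(\log v)^\gamma\le\rho$. If this happens in every box, the total number of points is $N$. So the probability in (8) is at least
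$$(2e\sqrt v)^{-2N/v}\ge e^{-CN/\sqrt v}.$$
Since $\sqrt v\ge\varphi(c\rho^D)$, this proves (8).

*Case $D=1$.* We use the classical small-ball argument for random walks. Require $|Y|\le\sqrt v$ at the $g-1$ interior division points, and $Y(N)=0$. By Stirling's formula, each integer increment of absolute value at most $2\sqrt v$ over one interval has Poisson probability at least $c/\sqrt v$. Each interior division point has at least $\sqrt v$ allowed values. So the requirement has Poisson probability at least $c^g/\sqrt v$, and conditional probability at least $c^g$.

Fix any such values. Each interval then contains at most $2v$ points. By Proposition 1(c), with probability at least $1/2$ the function $Y$ stays within $\sqrt{2v}$ of its linear interpolation on a given interval. These events are independent. If they all occur, then $\sup|Y|\le3\sqrt v\le\rho$. The total probability is at least $(c/2)^g\ge e^{-CN/\rho^2}$. ∎

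**Lemma 5.** For every padded CNN, $\mu_l^2/N\ge N/\varphi(CF_l)-1$.

*Proof.* We drop the index $l$. We may assume $N\ge\varphi(CF)$, since otherwise the right side is negative.

For $G\subseteq\Omega$, let $G^+=(G+[-w,w]^D)\cap\Omega$. Let $J$ be the set of cells that contain a sample point lying in $G$. Then $T(J)\ge\#G$ and $S_J\subseteq G^+$. Therefore
$$e(T)\ge\#G-\operatorname{vol}G^+\qquad\text{for every }G.\tag{9}$$

*Case $D\ge3$.* Take $G$ to be the sample itself. A given point of $\Omega$ lies outside $G^+$ with probability at least $(1-2^DF/N)^N\ge\exp(-2^{D+1}F)$. So $\mu\ge N\exp(-2^{D+1}F)$, which suffices.

For $D\le2$, put $v=\varphi(C_1F)$ with $C_1$ a large constant. We may assume $N\ge2v$. Then $\Omega$ contains at least $N/(4v)$ disjoint cubes of volume $v$. The number $k$ of points in one cube is binomial, with mean $v$ and variance between $v/2$ and $v$. We will show that, for each cube,
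$$\mathbb E\sup_{G\subseteq\text{cube}}(\#G-\operatorname{vol}G^+)\ge c\sqrt v.\tag{10}$$
The right side of (9) is superadditive over disjoint sets. So (10) gives $\mu\ge cN/\sqrt v$, which proves the lemma.

*Case $D=1$.* Take $G$ to be the whole interval or the empty set. The supremum is then at least $(k-v)_+-2F$. By the second and fourth moments of the binomial law, $\mathbb E(k-v)_+\ge c\sqrt v$. Since $\sqrt v=C_1F$, we obtain (10) for large $C_1$.

*Case $D=2$.* Translate the square to $[0,b]^2$, where $b=\sqrt v\ge w$. Let $G$ be closed under moving down and to the left. A point of $G^+$ with both coordinates at least $w$ lies in $G+(w,w)$. The other points of $G^+$ lie in two strips of total area at most $4w(b+2w)\le12wb$. By symmetry, every staircase satisfies
$$\operatorname{vol}G^+\le\operatorname{vol}G+12\sqrt{Fv}.$$
It follows that
$$\#G-\operatorname{vol}G^+\ge\Big(\#G-\frac kv\operatorname{vol}G\Big)-|k-v|-12\sqrt{Fv}.$$
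We have $k\ge v/2$ with probability at least $1/2$. Condition on $k$ and apply (6), noting that $(\log v)^{3/4}=\sqrt{C_1F}$. The left side of (10) is at least
$$\sqrt v\,\big(c\sqrt{C_1F}-1-12\sqrt F\big).$$
This is at least $\sqrt v$ for large $C_1$. ∎

The next lemma makes the number of channels independent of the input size.

**Lemma 6.** Let $\mathcal N$ be a padded CNN with all $F_l\le F$. Suppose that $d\le d_l\le d^2$ for $l\ge1$, where $d\ge(CF)^{5D}$. Then
$$\log\frac U{Q_{\mathcal N}}\le\sum_{l=1}^L\Big(1+\frac{CN}{\varphi(cF_l)}+CFd^{-1/(5D)}N\Big).$$

*Proof.* Put $\beta=d^{1/(4D)}$. If $n_L\le2\beta$, then $N=(n_Lh_L)^D\le2^DFd^{1/4}$. In this case Theorem 1 and Lemma 4 give the claim.

Otherwise put
$$j=\lfloor n_L/\beta\rfloor,\qquad a=\lceil F^{1/D}\rceil,\qquad b=\lfloor n_L/j\rfloor-a,$$
so that $\beta/2\le b\le2\beta$. Place $j^D$ cubic blocks in $\Omega$. Each consists of $b^D$ cells of layer $L$, and neighbouring blocks are separated by $a$ such cells. Since $ah_L\ge w_l$, no window meets two blocks.

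Each block carries a padded CNN $\mathcal N'$ with the same loads and channels as $\mathcal N$. Its input dimension $N'$ satisfies
$$\beta/2\le N'\le2^DFd^{1/4},\qquad 1-\frac{D(a+1)}b\le\frac{j^DN'}N\le1.\tag{11}$$

Choose $u^1,\dots,u^L$ for the whole network as in Lemma 2. Suppose that, for each block $i$, we are given a regular pair $(K'_i,K_i)$ supported in that block. We claim that $(\bigcup_iK'_i,\bigcup_iK_i)$ is regular.

Each window contains its own cell and meets at most one block. So the linear system is block diagonal and invertible, and its solution is $y=\sum_iy(K'_i,K_i)$. Now let $z\notin\bigcup_iK_i$. Then $u^l_z(y)=u^l_z(y(K'_i,K_i))$, where $i$ is the block met by the window of $z$, or any block if there is none. This value is nonzero because $(K'_i,K_i)$ is regular. The claim follows.

Let $K_0$ consist of the inputs in the blocks. In each block, choose independently one of the sequences counted in the proof of Theorem 1. Lemma 3 gives
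$$Q_{\mathcal N}\ge\Big(\pi_{\mathcal N'}\,U'\prod_l\big(1-(N'+4)/\sqrt{d_l}\big)^{N'}\Big)^{j^D},$$
where $U'$ is the quantity $U$ for $\mathcal N'$.

The number $\lambda_l=\log(eM_l/N)$ is the same for $\mathcal N$ and $\mathcal N'$, and $0<\lambda_l\le1+2\log d$. Stirling's formula gives
$$\log U\le N\sum_l\lambda_l,\qquad\log U'\ge\sum_l\big(N'\lambda_l-1-\log N'\big).$$
Apply Lemma 4 to $\mathcal N'$. We obtain
$$\log\frac U{Q_{\mathcal N}}\le\sum_l\Big(\frac{CN}{\varphi(cF_l)}+(N-j^DN')\lambda_l+N\,\frac{2+\log N'}{N'}+2N\,\frac{N'+4}{\sqrt d}\Big).$$
By (11), each of the last three terms is at most $CFd^{-1/(5D)}N$. ∎

*Proof of Theorem 3.* Since $d\ge2F$, all $M_l\ge2N$.

*The right inequality.* By (3), $\log(R_{\rm FC}/U)\le L\log2$. Add the bound of Lemma 6 and use $Q_{\mathcal N}\le R_{\mathcal N}$. The assumption on $d$ makes the last term in that lemma at most $N/\varphi(cF)\le N/\varphi(cF_l)$.

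*The left inequality.* Let $C_1$ be the constant of Lemma 5. That lemma and Corollary 2 give
$$\log\frac U{R_{\mathcal N}}\ge\sum_l\Big(\frac N{16\varphi(C_1F_l)}-\frac1{16}-\log4\Big).\tag{12}$$
It remains to bound $R_{\rm FC}$ from below. Increase every $r_l$ by $r=\lceil C_2F\rceil$, with $C_2$ a large constant. This gives a padded CNN with the same neurons, so it has at most $R_{\rm FC}$ regions. Its loads lie between $r$ and $(1+r)^DF$.

Apply Lemma 6 to this CNN. For large $C_2$, the second term in each summand is at most $N/(64\varphi(C_1F))$. The new loads are polynomial in $F$. So, if the constant in $d\ge\varphi(CF)^C$ is large enough, the hypothesis of Lemma 6 holds and its third term obeys the same bound. Hence
$$\log\frac{R_{\rm FC}}U\ge-L\Big(1+\frac N{32\varphi(C_1F)}\Big).$$
Adding (12), we get
$$\log\frac{R_{\rm FC}}{R_{\mathcal N}}\ge\sum_l\Big(\frac N{32\varphi(C_1F_l)}-3\Big).$$
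The factor $32$ is absorbed by enlarging $C$. ∎

*Proof of Theorem 4.* A fully-connected network is a CNN with one position per layer, and its matching probability is $1$. Since $N(N+4)/\sqrt{d_l}\to0$, Theorem 1 and (3) give $R_{\rm FC}/U\to1$. Theorem 1 also gives $R_{\mathcal N}/U\ge\pi_{\mathcal N}-o(1)$.

Above the stated thresholds, put $\rho=F_{\min}^{1/D}/8$. Then $\rho/\sqrt N\to\infty$ if $D=1$, and $\rho\ge C_0(\log N)^\gamma$ if $D\ge2$. By Proposition 1(a) and (c), all $T^l$ are $\rho$-balanced with probability tending to $1$. As in the proof of Lemma 4, this implies $\pi_{\mathcal N}\to1$. So the ratio tends to $1$.

Below the thresholds, $N/\varphi(C_1F_{\min})\to\infty$. Inequality (12) needs only $M_l\ge2N$, and it shows that the ratio tends to $0$. ∎

*Proof of Corollary 3.* By Lemma 6 and Stirling's formula, $\mathcal N$ computes a function with at least
$$\Big(\frac{eM}N\Big)^{NL}e^{-\delta NL},\qquad\delta=\frac C{\varphi(cF)}+\frac{2+\log N}N,$$
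distinct affine pieces. Suppose that a fully-connected network of widths $a_1,\dots,a_L$ computes it. Put $a'_l=\max(a_l,N)$. The bound (1) also holds for the number of affine pieces, so this network has at most $\prod_l(ea'_l/N)^N$ of them.

The geometric mean of the $a'_l$ is therefore at least $Me^{-\delta}$. By the inequality of arithmetic and geometric means,
$$\sum_la_l\ge\sum_la'_l-LN\ge LM(1-\delta-N/M).$$
Finally, $N/M=d_0/d\le1/\varphi(cF)$. ∎

*Proof of Corollary 4.* As in the proof of Theorem 4, $R_{\rm FC}/U\to1$ and $R_{\mathcal N}/U\ge\pi_{\mathcal N}-o(1)$.

Take $A=\{a_1+a_2j+a_3j^2:|a_i|\le r\}$, with $r=\lceil C(\log N)^{1/3}\rceil$. Writing positions in base $j$ identifies them with $\{0,\dots,j-1\}^3$. Each window then contains the corresponding window of the three-dimensional padded CNN with filter side $2r+1$. The matching probability of that CNN tends to $1$ by the proof of Theorem 4. Hence $\pi_{\mathcal N}\to1$.

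Conversely, for any support $A$, each position lies in at most $|A|$ windows. Take $J$ to be the set of positions occupied by $T^1$. Then, for $|A|\le n/2$,
$$\mu_1\ge N(1-|A|/n)^N\ge Ne^{-2d_0|A|}.$$
If $d_0|A|\le\frac15\log N$, this gives $\mu_1^2/N\ge N^{1/5}$. By Corollary 2, the ratio tends to $0$. ∎
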